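# A LARGE CLASS OF FORBIDDEN-CELL PATTERNS SOLVED BY THE NORTH-WEST CORNER RULE

Claude

*Autonomous unpublished manuscript*

A greedy algorithm finds a feasible solution to a $k$-index transportation problem, whenever one exists, if the permissible cells form a sublattice (Queyranne, Spieksma and Tardella 1998). For fixed $k$, an array of side $n$ has only $2^{O(n\log n)}$ such patterns, out of $2^{n^k}$. We construct, for fixed $k\ge4$ and $n\to\infty$, a family of $2^{n^{\lambda(k)-o(1)}}$ patterns on which the North-West corner rule maximizes the total flow for all capacities, and hence also solves the feasibility problem. Here $\lambda(5)=5/4$, and $\lambda(k)=k-(1+o(1))k/\ln k$ as $k\to\infty$. These patterns are monotone, that is, upper sets of the product lattice. Among monotone patterns, no greedy rule that maximizes the total flow can improve either term of this asymptotic exponent. We also show that the number of clutters on $k$ elements whose packing problem is greedily solvable is $2^{3^{k/3+O(\log k)}}$.

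*Key words.* Greedy algorithms, multi-index transportation problems, forbidden cells, Monge sequences, lattices, clutters.

**1. Introduction.** Since Hoffman (1963) introduced Monge sequences, much work has gone into identifying the transportation problems that a greedy algorithm solves for all right-hand sides. When some cells are forbidden, even feasibility depends on the *pattern* of permissible cells. For two indices the good patterns are well understood. One fixed order of the cells finds a feasible solution, whenever there is one, exactly when the pattern is a chordal bipartite graph; see Adler, Hoffman and Shamir (1993), and also Hoffman, Kolen and Sakarovitch (1985). Spinrad (1995) showed that there are $2^{\Theta(n\log^2n)}$ such patterns of side $n$.

For $k$ indices, Bein et al. (1995) treat Monge arrays without forbidden cells. Queyranne, Spieksma and Tardella (1998) allow the permissible cells to form any sublattice, and solve both the primal and the dual problem for submodular costs. They observe that no extension of Monge sequences to higher dimensions had yet prevailed. Rudolf (1998) characterizes the sequences along which the greedy algorithm succeeds in $k$ dimensions, but this does not say how many patterns admit one.

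Sublattices, like chordal bipartite graphs, can be described with a nearly linear number of bits (see Queyranne and Tardella 2008). We know of no earlier family of greedily solvable patterns, for any fixed $k$, with more than $2^{n^{1+o(1)}}$ members. One might therefore expect all such patterns to have short descriptions, perhaps as combinations of a few sublattices.

We show that this fails from five indices on, and fails almost as badly as possible for large $k$. For integers $q\ge2$ and $k\ge4$, let

$$\alpha(q)\doteq\frac{\ln q}{q\ln q-(q-1)\ln(q-1)},\qquad \lambda(k)\doteq\max\Big\{k\Big(1-\frac1r\Big)\alpha(q):\ r,q\ge2\text{ integers},\ rq\le k\Big\}.$$

Thus $\lambda(5)=5/4$ and $\lambda(6)=2$. Our main result gives, for fixed $k$, a pattern together with $n^{\lambda(k)-o(1)}$ further cells, *any* subset of which may be made permissible. For every choice, the pattern is monotone and the North-West corner rule maximizes the total flow for all capacities.

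In the other direction, at most $2^{O(n^{k\alpha(k)}\log n)}$ monotone patterns are solved in this sense by any greedy rule, even one that adapts to the set of exhausted capacities. Both $\lambda(k)$ and $k\alpha(k)$ equal $k-(1+o(1))k/\ln k$. For patterns that need not be monotone we use only the trivial bound $2^{n^k}$, which already shows that the leading term $k$ is best possible. Throughout, all permissible cells have the same profit. We do not claim that submodular costs carry over to the new patterns.

The paper is organized as follows. The linear programs and the notion of an exact cell are introduced in §2. In §3, we describe the greedy algorithm and show that it succeeds precisely when it selects exact cells. The construction is given in §4. In §5, we prove the upper bound and treat the Boolean algebra. In §6, we deduce lower bounds on representing the new patterns by sublattices.

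**2. Patterns, covers, and a dual pair of linear programs.** Let $k\ge2$ and $K\doteq\{1,\dots,k\}$, and order $A\doteq\{1,\dots,n\}^k$ componentwise. Elements of $A$ are *cells*. A *pattern* is a set $B\subseteq A$; its cells are *permissible* and the others are *forbidden*. A *resource* is a pair $(i,j)$ with $i\in K$ and $1\le j\le n$, and cell $a$ *uses* the $k$ resources $(i,a(i))$. Given capacities $d_{ij}\ge0$, we consider

$$(P)\qquad \max\sum_{a\in B}x_a\quad\text{s.t.}\quad\sum_{a\in B:\,a(i)=j}x_a\le d_{ij}\ \text{ for all }(i,j);\quad x\ge0,$$

$$(D)\qquad \min\sum_{i,j}d_{ij}y_{ij}\quad\text{s.t.}\quad\sum_{i\in K}y_{i,a(i)}\ge1\ \text{ for all }a\in B;\quad y\ge0.$$

A *box* $Q=Q_1\times\cdots\times Q_k$ is specified by arbitrary, possibly empty, *sides* $Q_i\subseteq\{1,\dots,n\}$. Its resources are the pairs $(i,j)$ with $j\in Q_i$. A *cover* of $Q$ is a set $C$ of resources of $Q$ such that every cell of $B\cap Q$ uses a member of $C$. The *first* cell of a set is its lexicographically smallest one.

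A cell $a\in B\cap Q$ is *exact in* $Q$ if it uses exactly one member of every inclusionwise minimal cover of $Q$. In the terminology of Abdi, Cornuéjols and Pashkovich (2018), its resources are pairwise coexclusive. Note that, for each member $u$ of a minimal cover $C$ of $Q$, some cell of $B\cap Q$ uses $u$ and no other member of $C$. We call it a *private cell* of $u$.

*Multi-index transportation problems.* Suppose that $\sum_jd_{ij}$ has the same value for all $i$. The axial $k$-index transportation problem on $B$, in which the capacity constraints are equations, is feasible if and only if the optimum of $(P)$ equals this value. In that case every optimal solution of $(P)$ is feasible for it. Also, up to a change of sign, $(P)$ and $(D)$ are the programs of Queyranne et al. (1998) with cost $-1$ on $B$ and one slack cell of cost $0$ for each resource.

*Sublattices.* A sublattice is a pattern closed under the componentwise maximum $\vee$ and minimum $\wedge$.

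PROPOSITION 2.1. (i) *If $B$ is a sublattice and the box $Q$ meets $B$, then the first cell of $B\cap Q$ is exact in $Q$.*

(ii) *At most $(n!)^k(n^k+1)^{kn}$ patterns are sublattices for some ordering of the $k$ sides.*

PROOF. (i) The first cell $a$ is the least element of the sublattice $B\cap Q$. Suppose that a minimal cover $C$ contains $(i,a(i))$ and $(l,a(l))$ with $i\ne l$, and let $b$ and $b'$ be private cells of these resources. The cell $b\vee b'\in B\cap Q$ agrees with $b'$ at $i$ and with $b$ at $l$. It therefore uses no member of $C$, a contradiction.

(ii) Fix the ordering. Let $m_{ij}$ be the least $b\in B$ with $b(i)\ge j$, if there is one. Every $b\in B$ is the join of the cells $m_{i,b(i)}$. Hence $B$ is the set of nonempty joins of at most $kn$ cells. □

*Monotone patterns.* A subset $B$ of a box $R$ is *monotone in* $R$ if $a\in B$, $b\in R$ and $a\le b$ imply $b\in B$. When $R=A$ we simply say *monotone*. This models the case where upgrading one of the resources never makes a permissible combination forbidden.

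For cells $t,a$ and $i\in K$, let $t\vee_ia$ be the cell that agrees with $t$ at index $i$ and with $t\vee a$ at all other indices.

PROPOSITION 2.2. *Let $B\cap Q$ be monotone in the box $Q$, and let $a\in B\cap Q$. The following are equivalent:*

(i) *$a$ is exact in $Q$;*

(ii) *every maximal element $t$ of $Q\setminus B$ has $t(i)<a(i)$ for exactly one $i$;*

(iii) *for every $t\in Q\setminus B$ there is an $i$ with $t\vee_ia\notin B$.*

PROOF. For $t\in Q\setminus B$, the set $C_t\doteq\{(i,j):j\in Q_i,\ j>t(i)\}$ is a cover of $Q$, by monotonicity. If $t$ is maximal, then raising any one component of $t$ within $Q$ gives a permissible cell, so $C_t$ is a minimal cover. Thus (i) implies (ii).

Assume (ii). Given $t\in Q\setminus B$, take a maximal $t'\ge t$ in $Q\setminus B$, and let $i$ be the index with $t'(i)<a(i)$. Then $t\vee_ia\le t'$, which gives (iii).

Assume (iii), and let $C$ be a minimal cover. If $C$ contains all the resources of one side of $Q$, then it contains no others, and $a$ uses exactly one of them. Otherwise, for each $i$ let $t(i)$ be the largest $j\in Q_i$ with $(i,j)\notin C$. Then $t\notin B$ and $C_t\subseteq C$. Choose $i$ with $t'\doteq t\vee_ia\notin B$. The cover $C_{t'}$ is contained in $C_t$, so it equals $C$. The only member of $C_{t'}$ that $a$ can use is $(i,a(i))$. □

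**3. A greedy algorithm.** A *rule* $\gamma$ assigns a cell $\gamma(Q)\in B\cap Q$ to every box $Q$ that meets $B$. Any fixed sequence of the cells defines a rule, namely, to take the earliest available cell. The *North-West corner rule* takes the first cell of $B\cap Q$. (Queyranne et al. start from the opposite corner, which amounts to reversing all sides.) For $\delta\ge0$, let $Q(\delta)$ be the box with sides $\{j:\delta_{ij}>0\}$.

GREEDY ALGORITHM:

*Primal Phase.*

0. Let $x:=0$, $s:=1$, $\delta^1:=d$ and $Q^1:=Q(d)$.
1. While $Q^s$ meets $B$:
   - let $a^s:=\gamma(Q^s)$ and $x_{a^s}:=\min_i\delta^s_{i,a^s(i)}$;
   - obtain $\delta^{s+1}$ from $\delta^s$ by subtracting $x_{a^s}$ on the resources used by $a^s$;
   - let $Q^{s+1}:=Q(\delta^{s+1})$ and $s:=s+1$.
2. Let $T:=s-1$ and output $x$.

*Dual Phase.*

3. Let $C^{T+1}:=\emptyset$. For $s:=T$ down to $1$, add to $C^{s+1}$ the resources exhausted at step $s$, and reduce the resulting cover of $Q^s$ to a minimal cover $C^s$ of $Q^s$.
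4. Output $y$, where $y_{ij}:=1$ if $(i,j)\in C^1$ or $d_{ij}=0$, and $y_{ij}:=0$ otherwise.

Every step exhausts a resource, so $T\le kn$. If $B$ is monotone, the first cell of $B\cap Q$ can be found by $k$ successive binary searches, holding the later components at their largest values. The Primal Phase of the North-West corner rule then makes $O(k^2n\log n)$ membership tests.

We say that $\gamma$ *solves* $B$ if $x$ is optimal for $(P)$ for every $d\ge0$. A pattern is *greedy* if some rule solves it. The next criterion is of a familiar kind; compare the strongly perfect graphs of Berge and Duchet (1984).

THEOREM 3.1. *A rule $\gamma$ solves $B$ if and only if $\gamma(Q)$ is exact in $Q$ for every box $Q$ that meets $B$. In that case the Dual Phase outputs an optimal solution to $(D)$.*

PROOF. Suppose that all the cells $\gamma(Q)$ are exact. Since $a^s$ uses exactly one member of $C^s$, and $\delta^{s+1}$ vanishes on $C^s\setminus C^{s+1}$, we have

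$$\delta^s(C^s)=x_{a^s}+\delta^{s+1}(C^s)\le x_{a^s}+\delta^{s+1}(C^{s+1}).$$

Summing over $s$ gives $d\cdot y=d(C^1)\le\sum_ax_a$. Both $x$ and $y$ are feasible, so both are optimal by weak duality.

Conversely, suppose that $a=\gamma(Q)$ uses two members $u,v$ of a minimal cover $C$ of $Q$. Give capacity $1$ to the members of $C$ used by $a$, capacity $1/(2|C|)$ to the other members of $C$, capacity $2$ to the remaining resources of $Q$, and capacity $0$ to all others. One unit on a private cell of $u$ and one unit on a private cell of $v$ form a feasible solution of value $2$. The algorithm sets $x_a=1$. The residual capacity of $C$ is then at most $1/2$, so its final value is at most $3/2$. □

By Proposition 2.1(i), the North-West corner rule solves every sublattice. The proof of Theorem 3.1 uses only that each cell is a nonempty set of resources. It therefore applies to the packing problem of any family of nonempty sets, with arbitrary sets of resources in place of boxes.

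**4. A class of patterns solved by the North-West corner rule.** Call $B\subseteq R$ an *NW-pattern of* the box $R$ if $B$ is monotone in $R$ and, for every box $Q\subseteq R$ that meets $B$, the first cell of $B\cap Q$ is exact in $Q$. By Theorem 3.1, the NW-patterns of $A$ are the monotone patterns solved by the North-West corner rule. We first show how to combine many unrelated NW-patterns into one, even though they share resources.

Let $R$ be a box. Let $K_1,\dots,K_r$ be nonempty subsets of $K$, called *blocks*, such that every index in $K_p$ is smaller than every index in $K_{p+1}$. The blocks need not cover $K$. For each index $i$ in a block, split the side $R_i$ into an initial segment of *low* values and a final segment of *high* values; either may be empty. Define

$$B^0\doteq\{b\in R:\ \text{for some }p,\ b\text{ is high at every index of }K_p\}.$$

For a *word* $\sigma\in K_1\times\cdots\times K_r$, define the *stratum*

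$$R^\sigma\doteq\{b\in R:\ \text{for every }p,\ \sigma_p\text{ is the only index of }K_p\text{ at which }b\text{ is low}\}.$$

The strata are boxes, disjoint from each other and from $B^0$. A *code* is a set of words no two of which differ in exactly one position.

LEMMA 4.1. *Let $\Sigma$ be a code and, for each $\sigma\in\Sigma$, let $B^\sigma$ be any NW-pattern of $R^\sigma$. Then*

$$B\doteq B^0\cup\bigcup_{\sigma\in\Sigma}B^\sigma$$

*is an NW-pattern of $R$.*

PROOF. The set $B^0$ is monotone in $R$, and a cell of $R$ above a cell of $R^\sigma$ lies in $R^\sigma\cup B^0$. Hence $B$ is monotone in $R$.

Let $Q\subseteq R$ be a box that meets $B$, let $a$ be the first cell of $B\cap Q$, and let $t\in Q\setminus B$. By Proposition 2.2, it suffices to find $i$ with $t\vee_ia\notin B$. Since $t\notin B^0$, the cell $t$ is low somewhere in every block.

*Case* 1: $a\in B^0$. Let $a$ be high throughout $K_p$, and let $I\ne\emptyset$ be the set of indices of $K_p$ at which $t$ is low. We have $a(l)\le t(l)$ for every $l\notin I$, for otherwise replacing $a(l)$ by $t(l)$ would give an earlier cell of $B^0\cap Q$.

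If $I=\{i\}$, then $t\vee_ia=t\notin B$. Otherwise take distinct $i,i'\in I$. The cells $t\vee_ia$ and $t\vee_{i'}a$ agree with $t$ outside $K_p$. Their only low indices in $K_p$ are $i$ and $i'$, respectively. So neither lies in $B^0$. If both were in $B$, they would lie in strata whose words belong to $\Sigma$ and differ only in position $p$. Hence at least one of them is forbidden.

*Case* 2: $a\in B^\sigma$ *and* $t\in R^\sigma$. Then $a$ is the first cell of $B^\sigma$ in the box $Q\cap R^\sigma$. By hypothesis and Proposition 2.2, some $t\vee_ia$ lies in $R^\sigma\setminus B^\sigma$, and this set is disjoint from $B$.

*Case* 3: $a\in B^\sigma$ *and* $t\notin R^\sigma$. Let $H$ be the set of positions $p$ such that $t$ is high at $\sigma_p$.

We first show that $|H|\le1$. Suppose that $p<p'$ both belong to $H$. Choose $i\in K_p$ at which $t$ is low. Then $i\ne\sigma_p$, so $a$ is high at $i$ and $t(i)<a(i)$. Replace the components of $a$ at $i$ and at $\sigma_{p'}$ by those of $t$. The new cell lies in $Q$ and is high throughout $K_{p'}$, so it is permissible. It precedes $a$, because $i<\sigma_{p'}$. This contradicts the choice of $a$.

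If $H=\{p\}$, again choose $i\in K_p$ at which $t$ is low. Then $t\vee_ia$ lies in the stratum of the word obtained from $\sigma$ by replacing $\sigma_p$ with $i$. That word is not in $\Sigma$, so the cell is forbidden.

If $H=\emptyset$, then $t$ is low at all of $\sigma_1,\dots,\sigma_r$. Since $t\notin R^\sigma$, it is also low at some further index $i$ of a block. The cell $t\vee_ia$ is low at all these $r+1$ indices. It lies neither in $B^0$ nor in any stratum, so it is forbidden. □

The code condition cannot be dropped. Take $n=2$ and blocks $\{1,2\}$ and $\{3,4\}$, and allow the strata of both words $(1,3)$ and $(1,4)$. The cells whose sets of high indices are $\{2,4\}$, $\{2,3\}$ and $\{3,4\}$ are then permissible. Give capacity $0$ to the high resource of index $1$, capacity $1$ to the other high resources, and capacity $2$ to the low ones. The optimum of $(P)$ is $3/2$, whereas every greedy solution is integral.

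For $n=2$ and blocks of size two, the patterns of Lemma 4.1 correspond to known clutters. They are the blockers of the cuboids obtained by deleting pairwise nonadjacent vertices from a cube; see Abdi, Cornuéjols, Guričanová and Lee (2020) and Abdi, Cornuéjols and Lee (2021). The main point of the lemma is that the strata may carry arbitrary NW-patterns, so that it can be iterated. We do so on strings of constant weight, as in the extremal example of Kane and Tao (2017).

THEOREM 4.2. *Fix $k\ge4$ and let $n\to\infty$. There are disjoint sets $B_*,X\subseteq A$ with $|X|\ge n^{\lambda(k)-o(1)}$ such that, for every $Y\subseteq X$, the pattern $B_*\cup Y$ is monotone and is solved by the North-West corner rule.*

PROOF. Let $r,q$ attain the maximum in the definition of $\lambda(k)$, and write $\alpha\doteq\alpha(q)$. Let

$$W\doteq\{w\in\mathbb Z_q^r:w_1+\cdots+w_r=0\},\qquad M\doteq|W|=q^{r-1}.$$

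No two members of $W$ differ in exactly one position. Since $r\ge2$, each letter occurs in each position in exactly $M/q$ members.

*The blocks.* For $c\in K$, call the $rq$ indices $c,c+1,\dots,c+rq-1$, taken modulo $k$, *active in stage* $c$. List them in increasing order and cut the list into $r$ blocks of size $q$. Identifying each block with $\mathbb Z_q$ turns $W$ into a code $\Sigma_c$. Every index is active in exactly $rq$ stages.

*The sides.* Let $h$ be a positive integer and $\ell\doteq Mh$. We go through the stages $1,\dots,k$ in order, spending $\ell$ *levels* in each. Every index is then active at $rq\ell$ levels. Let $R_i$ be the set of binary strings of length $rq\ell$ with exactly $r\ell$ zeros, in lexicographic order, and let $R\doteq R_1\times\cdots\times R_k$. By the binomial theorem, $\binom{qu}{u}(q-1)^{(q-1)u}\le q^{qu}$ for every positive integer $u$. Taking $u=r\ell$ gives

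$$|R_i|\le q^{r\ell/\alpha}.\tag{1}$$

*The recursion.* A *node* of depth $s\le k\ell$ is a sequence of $s$ words, one for each of the first $s$ levels, each taken from the code of its stage. A node prescribes a prefix for every index $i$. The prefix has one bit for each of these levels at which $i$ is active: the bit is $0$ if $i$ is a letter of the chosen word, and $1$ otherwise. The cells of $R$ with the prescribed prefixes form the *box of the node*, which may be empty.

Consider the box of a node of depth less than $k\ell$. For each index active at the next level, the next bit splits its side into a low segment (bit $0$) and a high segment (bit $1$). The boxes of the children of the node are precisely the strata of the words in the next code.

At depth $k\ell$, the box of a node is empty or a single cell, and different nodes have disjoint boxes. Let $X$ be the set of these cells. Given $Y\subseteq X$, assign to each node of depth $k\ell$ the intersection of its box with $Y$. This is trivially an NW-pattern of that box. Now apply Lemma 4.1 at every other node, from the bottom up. The result is an NW-pattern $B_*\cup Y$ of $R$, where $B_*$ is the union of the sets $B^0$ of all nodes of depth less than $k\ell$. The set $B_*$ does not depend on $Y$. It is disjoint from $X$, because at each node the strata are disjoint from each other and from $B^0$.

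*The count.* Consider a node of depth $k\ell$ that, in every stage, chooses each word of the code exactly $h$ times. Each index receives $\ell/q$ zeros in each of its $rq$ active stages, hence $r\ell$ zeros in all. The box of this node is therefore nonempty. It follows that

$$|X|\ge\Big(\frac{\ell!}{(h!)^M}\Big)^k\ge\frac{M^{k\ell}}{(\ell+1)^{kM}}=\frac{(q^{r\ell/\alpha})^{\lambda(k)}}{(\ell+1)^{kM}}.\tag{2}$$

The second inequality holds because $\ell!/(h!)^M$ is the largest of at most $(\ell+1)^M$ multinomial coefficients with sum $M^\ell$. Choose $h$ as large as possible subject to $q^{r\ell/\alpha}\le n$. Then $q^{r\ell/\alpha}$ is within a constant factor of $n$, and $\ell=O(\log n)$. So (2) gives $|X|\ge n^{\lambda(k)-o(1)}$.

*The embedding.* By (1), we may identify $R_i$ with a final segment of $\{1,\dots,n\}$. An NW-pattern $B$ of $R$ is then monotone in $A$. Let $Q\subseteq A$ be a box that meets $B$, let $a$ be the first cell of $B\cap Q$, and let $t\in Q\setminus B$. If $t\in R$, Proposition 2.2 applied to $Q\cap R$ gives an $i$ with $t\vee_ia\notin B$. Otherwise $t(i)\notin R_i$ for some $i$, and then $t\vee_ia\notin R$. Hence $B$ is an NW-pattern of $A$, and Theorem 3.1 completes the proof. □

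**5. Upper bounds.** We now show that, for monotone patterns and large $k$, no rule does much better. We use the following inequality of Ivanisvili (2017, Theorem 1 with $m=1$); Kane and Tao (2017) proved the case $k=3$ and sketched the general one. For $k\ge2$ and $p_1,\dots,p_k\in[0,1]$,

$$\sum_{i=1}^k\Big(p_i\prod_{l\ne i}(1-p_l)\Big)^{\alpha(k)}\le1.\tag{3}$$

THEOREM 5.1. *A monotone greedy pattern has at most $n^{k\alpha(k)}$ maximal forbidden cells. Consequently, there are at most $(n^k+1)^{n^{k\alpha(k)}}$ monotone greedy patterns.*

PROOF. Let $B$ be monotone and greedy, and write $\alpha\doteq\alpha(k)$. For a box $Q$, let $f(Q)$ be the number of maximal elements of $Q\setminus B$. We prove that $f(Q)\le|Q|^\alpha$ by induction on the number $|Q|$ of cells. This is clear if $Q$ is empty. If $Q$ is nonempty and does not meet $B$, then $f(Q)=1$.

Otherwise, Theorem 3.1 provides a cell $a$ that is exact in $Q$. Let $p_i$ be the fraction of $Q_i$ that lies strictly below $a(i)$, and let

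$$Q^{(i)}\doteq\{t\in Q:\ t(i)<a(i),\ \text{and }t(l)\ge a(l)\text{ for all }l\ne i\}.$$

This box omits $a$ and has $|Q|\,p_i\prod_{l\ne i}(1-p_l)$ cells. By Proposition 2.2(ii), every maximal element of $Q\setminus B$ lies in some $Q^{(i)}$, and it is then also maximal in $Q^{(i)}\setminus B$. By induction and (3),

$$f(Q)\le\sum_if(Q^{(i)})\le\sum_i|Q^{(i)}|^\alpha\le|Q|^\alpha.$$

Taking $Q=A$ proves the first assertion. The second follows because a monotone pattern is determined by its maximal forbidden cells. □

COROLLARY 5.2. *Let $G_k(n)$ be the number of monotone greedy patterns in $\{1,\dots,n\}^k$. The lower and upper limits of $\log\log G_k(n)/\log n$, as $n\to\infty$, are both*

$$k-(1+o(1))\frac{k}{\ln k}\qquad(k\to\infty).$$

*The same holds for the number of monotone patterns solved by the North-West corner rule.*

PROOF. By Theorems 4.2 and 5.1, all these limits lie between $\lambda(k)$ and $k\alpha(k)$. We have

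$$\frac1{\alpha(q)}=1+\frac{(q-1)\ln(q/(q-1))}{\ln q},$$

so $\alpha(q)=1-(1+o(1))/\ln q$ as $q\to\infty$. This gives the upper estimate. For the lower one, take $r=\lceil\ln^2k\rceil$ and $q=\lfloor k/r\rfloor$. Then $\ln q\sim\ln k$ and $1/r=o(1/\ln k)$. □

*The Boolean algebra.* The framework of Queyranne et al. also contains the case where the cells are subsets of $K$ and each element of $K$ has one constraint. For the packing problem, only the minimal permissible sets affect the optimum. We may thus take $B$ to be a *clutter*, that is, a family of nonempty subsets of $K$ none of which contains another. The problem is to maximize $\sum_{S\in B}x_S$ subject to $\sum_{S\ni i}x_S\le d_i$ for $i\in K$, and $x\ge0$. A rule now selects a member of $B$ inside the set $Q\subseteq K$ of unexhausted elements.

By Proposition 2.1(ii), the Boolean algebra has $2^{O(k^2)}$ sublattices. The number of greedy clutters is doubly exponential, and we can determine its rate of growth.

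THEOREM 5.3. *For $k\ge6$, the number of greedy clutters on $K$ lies between $2^{3^{\lfloor k/3\rfloor-1}}$ and $2^{(k+1)3^{k/3}}$.*

PROOF. For the lower bound, let $r\doteq\lfloor k/3\rfloor$ and use only the first $3r$ indices. Apply Lemma 4.1 with $n=2$, with $r$ blocks of size three, and with the code $W$ of Theorem 4.2 for $q=3$. Each stratum is a single cell, so we obtain $2^{3^{r-1}}$ NW-patterns.

Identify a cell with its set of high indices. The minimal members of each pattern form a clutter, and different patterns give different clutters. Give every low resource a capacity larger than $\sum_id_i$. Since each permissible cell uses a high resource, the low resources are never exhausted. The North-West corner rule then selects only minimal members, and it solves the packing problem of the clutter.

For the upper bound we use a recursion in the manner of Moon and Moser (1965). Let $B$ be a greedy clutter. For $Z\subseteq Q\subseteq K$, let $g(Q,Z)$ be the number of minimal covers of $Q$ that avoid $Z$. We show by induction on $|Q|$ that $g(Q,Z)\le3^{|Q\setminus Z|/3}$. If $Q$ contains no member of $B$, then $g(Q,Z)=1$.

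Otherwise, Theorem 3.1 provides a member $S$ that is exact in $Q$. Let $s\doteq|S\setminus Z|$. Each cover $C$ that we count meets $S$ in a single element $u$, and $u\notin Z$. Moreover, $C\setminus\{u\}$ is a minimal cover of $Q\setminus\{u\}$ that avoids $Z\cup(S\setminus\{u\})$. Hence

$$g(Q,Z)\le s\,3^{(|Q\setminus Z|-s)/3}\le3^{|Q\setminus Z|/3},$$

since $s\le3^{s/3}$ for all integers $s\ge0$.

Thus $K$ has at most $3^{k/3}$ minimal covers. They determine $B$, because a set contains a member of $B$ if and only if it meets all of them. The number of greedy clutters is therefore at most $(2^k+1)^{3^{k/3}}$. □

**6. Representations by sublattices.** Queyranne et al. (1998, Proposition 2.1) show that the greedy model of Faigle and Kern on rooted forests can be rewritten on a sublattice with essentially no increase in size. We close by showing that two natural ways of reducing the patterns of §4 to sublattices require a much larger increase.

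The *demand polytope* $\Delta(B)$ is the convex hull of the resource incidence vectors of the cells of $B$. It consists of the demands, of total one for each index, for which the transportation problem on $B$ is feasible. The *extension complexity* of a polytope is the least number of inequalities in a linear description of a polyhedron that maps affinely onto it.

The counting method of Rothvoß (2013) takes the following form in Averkov, Kaibel and Weltge (2018, Theorem 1 and the proof of Corollary 8). Among any $F\ge2$ distinct 0/1-polytopes of positive dimension in $\mathbb R^m$, one has extension complexity at least

$$\Big(\frac{\log_2F}{8m\,(1+\log_2(2m)+\log_2\log_2F)}\Big)^{1/2}.\tag{4}$$

PROPOSITION 6.1. *Fix $k\ge5$, write $\lambda\doteq\lambda(k)$, and let $n\to\infty$. Each of the following holds for some monotone pattern $B$ solved by the North-West corner rule.*

(i) *$B$ is not a union of fewer than $n^{\lambda-1-o(1)}$ sublattices, even if each may use its own ordering of the sides.*

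(ii) *$\Delta(B)$ has extension complexity at least $n^{(\lambda-1)/2-o(1)}$. If $\Delta(B)$ is an affine image of an affine section of $\Delta(B')$, where $B'$ is a sublattice of any finite product of chains, then that product has at least $n^{(\lambda-1)/4-o(1)}$ resources.*

PROOF. (i) By Proposition 2.1(ii), there are $2^{O(sn\log n)}$ unions of at most $s$ such sublattices. Theorem 4.2 provides $2^{n^{\lambda-o(1)}}$ patterns.

(ii) Different patterns have different demand polytopes. Apply (4), with $m=kn$, to the patterns of Theorem 4.2 that have at least two cells. This gives the first assertion.

For the second, let the product containing $B'$ have $N$ resources. The invertible substitution $z_{ij}\doteq\sum_{j'\ge j}d_{ij'}$ maps the vertices of $\Delta(B')$ to the incidence vectors of a family of sets closed under union and intersection. Consider the bounds $0\le z\le1$, together with those constraints $z_u\le z_v$, $z_u=0$ and $z_u=1$ that hold on this family. By Birkhoff's representation theorem (Birkhoff 1967), their 0/1 solutions are exactly the members of the family. Every solution is a convex combination of the incidence vectors of its level sets, and these are 0/1 solutions. Hence $\Delta(B')$ is described by equations and at most $N^2+N$ inequalities. It follows that $N^2+N\ge n^{(\lambda-1)/2-o(1)}$. □

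Two questions remain open. We do not know whether the term $k/\ln k$ in Corollary 5.2 persists for greedy patterns that are not monotone. Nor do we know whether three or four indices already admit $2^{n^{1+\epsilon}}$ greedy patterns for some $\epsilon>0$.
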